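# Identifiability Suffices: The Complexity of Regression and Classification from Truncated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilyas, Zampetakis and Daskalakis [IZD20] proposed a general model of biased data, in which a noisy latent response passes through a filter and the learner sees only a label computed from it. They proved efficient recovery for two binary instances. We determine exactly which instances admit efficient recovery when the response is linear, of fixed dimension and of bounded range. For any filter, any labeling rule and any analytic noise, the parameters can be recovered in $\mathrm{poly}(d,1/\varepsilon)$ time from arbitrary well-conditioned covariates in $\mathbb R^d$ if and only if the model is identifiable without covariates. More generally, if each label distribution arises from finitely many mean responses, label probabilities can be learned in polynomial time at a nearly parametric rate. Within that class, fitting parameters is NP-hard for every non-identifiable model. For Gaussian noise we bound the exponent of $d$ explicitly, and we give a matching lower bound for three-class probit regression by a reduction from sparse noisy parity.

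## 1 Introduction

Whether an example enters a dataset often depends on quantities that the dataset does not record. A survey may report which occupation each respondent chose, while eligibility for the survey depends on the wage offers behind that choice. A classifier trained on the survey then learns the eligibility rule along with the behavior of interest.

The framework of [IZD20] describes this situation. A covariate $x$ produces a latent vector $z$, equal to $\theta_*x$ plus noise. The example survives with probability $\phi(z)$, and the learner sees a label drawn from a kernel $\pi(\cdot\mid z)$. Its authors propose stochastic gradient descent on the truncated likelihood. They give guarantees when $z$ is a scalar, the noise is Gaussian or logistic, $\phi$ is the indicator of an interval, and the label is the sign of $z$. The rest of the framework is supported by experiments.

To see what the general case involves, consider the *link*, which sends the mean response $\theta_*x$ to the distribution of the observed label. In the binary examples it is an increasing scalar function. With three classes, a filter can twist the link, flatten it or fold it onto itself (Section 4.1). The log-likelihood becomes a difference of two terms with no useful curvature. Which of these models can be learned efficiently?

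Earlier answers rely on special structure. Truncated linear regression [Das+19] and truncated exponential families [LWZ23] have concave likelihoods. So do Gaussians observed through a convex partition [Fot+21]. For those, Kalavasis et al. [Kal+26] recently gave an efficient algorithm under identifiability, and they also treat regression with interval-valued labels. Theirs is the closest result to ours. It allows a high-dimensional latent vector, but needs Gaussian noise, convex cells and no truncation. Work on unknown truncation sets [Kou+26; VW26] assumes that the surviving responses are observed.

For general covariates, monotone Lipschitz links are learnable [KS09; Kak+11]. Algorithms for general multi-index links typically assume Gaussian or log-concave covariates [BH25; DKM26]. Polynomial and kernel regression [Kal+08; SSS11] need neither assumption. Their degree grows with $\log(1/\varepsilon)$, however, which gives quasi-polynomial time here.

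**Our Contributions.** We show that the obvious necessary condition for recovery is also sufficient for efficient recovery. Fix the noise, the filter, the labeling rule and a bounded range for the mean response.

- The parameters can be recovered in polynomial time, for all well-conditioned covariates, *if and only if* the link is injective (Theorem 2). No concavity, monotonicity or nonsingular Fisher information is needed. For finite label sets, the error has the best possible exponent in the sample size.
- Prediction does not even require injectivity. Whenever the link is finite-to-one, label probabilities can be learned in polynomial time with mean squared error $d^{O(1)}\log^2 n/n$ (Theorem 1). Fitting parameters is NP-hard for every such link that is not injective (Theorem 5).
- For Gaussian noise the exponent of $d$ is explicit (Theorem 3), which gives guarantees for truncated multiclass probit regression. The exponent is tight up to a constant for statistical query algorithms, and for all algorithms if sparse noisy parity is hard (Theorem 4). Under that hypothesis, the polynomial dependence on the inverse survival probability in [IZD20] cannot extend to three classes and general filters.

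## 2 A General Algorithm for Learning from Truncated Data

We first fix the model, then describe the algorithm, and then list some instances.

### 2.1 Preliminaries

**Definition 1** (Truncated model, after [IZD20])**.** *A model consists of a noise density $f$ on $\mathbb R^q$, a measurable filter $\phi:\mathbb R^q\to[0,1]$ that is not almost everywhere zero, a Markov kernel $\pi$ from $\mathbb R^q$ to a finite or Euclidean label space, and a compact convex polytope $K\subset\mathbb R^q$. Given $\theta_*\in\mathbb R^{q\times d}$ and $x\in\mathbb R^d$, a vector $z$ is drawn with density $f(\cdot-\theta_*x)$. With probability $\phi(z)$ we observe $(x,y)$, where $y\sim\pi(\cdot\mid z)$. Otherwise we observe nothing.*

We condition on the surviving covariates $x_1,\dots,x_n$, with $n\ge2$. The labels are then independent and $y_i\sim P_{\theta_*x_i}$, where

$$P_\mu(E)=\frac{1}{\sigma(\mu)}\int f(z-\mu)\phi(z)\pi(E\mid z)\,dz,\qquad \sigma(\mu)=\int f(z-\mu)\phi(z)\,dz .$$

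The first two assumptions below hold throughout. The third is used only for parameter recovery.

**Assumption 1** (*Analytic noise*). The density $f$ is positive and extends holomorphically to a complex strip, with $\int\sup_{w\in\mathbb C^q,\|w\|\le w_0}|f(z+w)|\,dz<\infty$ for some $w_0>0$.

**Assumption 2** (*Bounded range*). $\theta_*x_i\in K$ for all $i$.

**Assumption 3** (*Thickness*). $\frac1n\sum_i x_ix_i^\top\succeq cI$.

Gaussian, logistic, Gumbel and Student noise all satisfy Assumption 1. By dominated convergence, it makes $\sigma$ and each map $\mu\mapsto P_\mu(E)$ real analytic, however irregular $\phi$ and $\pi$ are. We fix $\alpha>0$ with $\sigma\ge\alpha$ on $K$, and $R\ge1$ with $\|\mu\|\le R/2$ on $K$.

**Definition 2** (Fibers)**.** *The fiber of $\nu\in K$ is $\{\mu\in K:P_\mu=P_\nu\}$. A model is* identifiable *if every fiber is a single point, and* finite-to-one *if every fiber is finite.*

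Section 3.3 reduces parameter recovery to the case of finitely many labels, so we otherwise assume there are $k<\infty$ labels. We write $p(\mu)\in\mathbb R^k$ for the probability vector of $P_\mu$, and put

$$a(\mu)=\sigma(\mu)p(\mu),\qquad \mu_i^*=\theta_*x_i,\qquad \eta_i=p(\mu_i^*).$$

Let $Y_i\in\mathbb R^k$ be the indicator vector of $y_i$, and let $\xi_i=Y_i-\eta_i$. Unmarked norms are Euclidean. For sequences of vectors we use $\langle u,u'\rangle=\frac1n\sum_iu_i^\top u_i'$ and $|u|^2=\langle u,u\rangle$. Products of sequences are pointwise.

Algorithms use real arithmetic and can sample the noise, evaluate $\phi$ and simulate $\pi$. Unless stated otherwise the model is fixed, and algorithms, constants and exponents may depend on it.

### 2.2 Approach

A polynomial of fixed degree cannot in general approximate the link to arbitrary accuracy. We ask only that its error be a small fraction of the error of our current prediction.

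**Definition 3** (Surrogates)**.** *Let $\delta=\alpha^2/512$. A model has $(D,H)$-surrogates if for every $\nu\in K$ there is a polynomial map $A_\nu:\mathbb R^q\to\mathbb R^k$, with degree at most $D$ and coefficients in $[-H,H]$, such that*

$$\|A_\nu(\mu)-a(\mu)\|_1\le\delta\,\|p(\mu)-p(\nu)\|\qquad\text{for all }\mu\in K .$$

The algorithm keeps an *anchor* $\nu_i\in K$ for each sample, and predicts $p(\nu_i)$. The anchor need not be close to $\mu_i^*$. The vector $A_{\nu_i}(\theta_*x_i)$ is a linear combination of known features of $(\nu_i,x_i)$, so a convex regression on these features can halve the prediction error.

**Preprocessing.** Let $\tau=\alpha/(100n)$. Choose a finite net $\mathcal N\subset K$. It should be so fine that, on moving from any $\mu\in K$ to its nearest net point, $a$, $p$ and every polynomial map with the above degree and coefficient bounds change by at most $\tau$ in $\ell_1$. For a fixed model, $|\mathcal N|=O(n^q)$ suffices.

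By simulation, compute tables $\tilde a,\tilde p$ on $\mathcal N$ with $\ell_1$ error at most $\tau$. We allow this to fail with probability $1/200$, and condition on accurate tables from now on. For each $\nu\in\mathcal N$, use linear programming to find a map $A_\nu$, with the same bounds $D$ and $H$, such that

$$\|A_\nu(\mu)-\tilde a(\mu)\|_1\le\delta\|\tilde p(\mu)-\tilde p(\nu)\|+3\tau\qquad(\mu\in\mathcal N).$$

Definition 3 makes this program feasible. Every solution satisfies

$$\|A_\nu(\mu)-a(\mu)\|_1\le\delta\|p(\mu)-p(\nu)\|+9\tau\qquad(\mu\in K).\tag{1}$$

**Iteration.** Start with all anchors at one fixed net point, and repeat the following steps $T=\lceil\log_2n\rceil$ times.

1. Let $V\subseteq\mathbb R^n$ be spanned by the sequences $(g(\nu_i)\,x_i^\beta)_{i\le n}$. Here $g(\nu)$ ranges over the coefficients of $A_\nu$, and $x^\beta$ over the monomials of degree at most $D$. Thus $\dim V\le v:=k(q+1)^D(d+1)^D$. Let $V^j$ be the span of $j$-fold products from $V$. Let $\Pi_j$ be the orthogonal projection onto $V^j$, applied to each label coordinate.
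2. For a sequence $A\in(\mathbb R^k)^n$ whose $k$ coordinates lie in $V$, let $Z_A\in V$ be the sum of those coordinates. Solve the following convex program to additive accuracy $\tau$:
$$\min_A\ |\Pi_2(Z_AY-A)|\quad\text{subject to}\quad |A|\le2,\quad \alpha/2\le (Z_A)_i\le2\ \text{ for all } i.\tag{2}$$
Call the solution $\hat A$, and set $\hat\eta=\hat A/Z_{\hat A}$.
3. Replace $\nu_i$ by the net point that minimizes $\|\tilde p(\nu)-\hat\eta_i\|$, breaking ties in a fixed order.

**Output.** The predicted label probabilities are $\tilde p(\nu_i)$. The parameter estimate $\hat\theta$ minimizes $\sum_i\|\theta x_i-\nu_i\|^2$ subject to $\theta x_i\in K$ for all $i$.

Several ingredients have precedents. Daniely [Dan15] combines polynomial regression with localization. Regression conditioned on the current prediction appears in [Kal04; Glo+23]. Clearing the denominator of a rational fit is classical, and the test function in Lemma 3 resembles one in [VW26]. The main new ingredient is the existence of surrogates whose degree does not depend on the target accuracy.

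### 2.3 Instantiations: Regression, Multiclass Probit and Softmax

In *truncated regression* the label is $z$ itself. In *multiclass classification* it is $\arg\max_{0\le j\le q}z_j$. The *probit* model has standard Gaussian noise and $z_0=0$. The *softmax* model has independent Gumbel noise, and its kernel draws an independent Gumbel score $z_0$.

A *product filter* has the form $\phi(z)=\prod_{j=1}^q\phi_j(z_j)$, where each $\phi_j$ has positive integral on both half-lines. An example is the indicator of a box around the origin, which is the multiclass version of the interval in [IZD20].

**Proposition 1.** *Truncated regression is identifiable for every filter. Multiclass probit and softmax are identifiable for every product filter. For probit with a product filter, if $a_y\ge\alpha$ on $K$ for every label $y$, then $\|p(\mu)-p(\nu)\|\ge\frac{\alpha^4}{2q}\|\mu-\nu\|$ on $K$.*

The proof is in Appendix A. By Theorem 2, all these models can be learned in polynomial time.

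## 3 Theoretical Analysis

We construct surrogates, show that the iteration converges, and then pass from predictions to parameters.

### 3.1 Existence of Surrogates

Call a set or function *definable* if it has a first-order description over the reals using polynomials and restrictions of analytic functions to compact cubes. In particular, $p$ is definable on $K$. We use two standard properties of this structure, known as $\mathbb R_{\rm an}$.

**Fact 1** ([DM96])**.** *(a) In a definable family of sets, the number of connected components is uniformly bounded. (b) If a bounded definable function $\Delta:(0,\infty)\to[0,\infty)$ tends to $0$ at $0$, then $\Delta(r)\le Cr^{1/m}$ for some $C$ and some integer $m\ge1$.*

One would like to bound the distance from $\mu$ to the fiber of $\nu$ by a power of $\|p(\mu)-p(\nu)\|$. This can fail uniformly in $\nu$, because a distant point may almost belong to the fiber. Adding boundedly many points repairs the bound.

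**Lemma 1.** *For a finite-to-one model there are integers $M,m\ge1$ and a constant $C$ with the following property. For every $\nu\in K$, some set $L(\nu)\subseteq K$ of at most $M$ points satisfies*

$$\operatorname{dist}(\mu,L(\nu))^m\le C\,\|p(\mu)-p(\nu)\|\qquad\text{for all }\mu\in K.$$

*Proof.* Let $g_\nu(\mu)=\|p(\mu)-p(\nu)\|$ and $K_{\nu,r}=\{\mu\in K:g_\nu(\mu)\le r\}$. Let $\Lambda_\nu$ be the set of local minimizers of $g_\nu$ on $K$. These families are definable. By Fact 1(a), some $M$ bounds both the size of every fiber and the number of components of every $\Lambda_\nu$. Form $L(\nu)$ by choosing one point from each component of $\Lambda_\nu$.

Let $\Delta(r)$ be the infimum of the radii $\rho$ such that, for every $\nu$, the set $K_{\nu,r}$ is covered by $M$ balls of radius $\rho$. This function is bounded and definable. If $\nu_j\to\nu$ and $r_j\to0$, then $K_{\nu_j,r_j}$ eventually lies in any given neighborhood of the fiber of $\nu$. Compactness therefore gives $\Delta(r)\to0$, and Fact 1(b) gives $\Delta(r)\le C'r^{1/m}$. Hence every connected component of $K_{\nu,r}$ has diameter at most $2MC'r^{1/m}$. This also holds for $r=0$.

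Given $\mu$, put $r=g_\nu(\mu)$ and let $\Gamma$ be the component of $K_{\nu,r}$ containing $\mu$. It remains to show that $\Gamma$ meets $L(\nu)$. Let $\mu'$ minimize $g_\nu$ on the compact set $\Gamma$. Since $K_{\nu,r}$ has finitely many components, all its points near $\mu'$ lie in $\Gamma$. Thus $\mu'\in\Lambda_\nu$.

A function on $K$ has only countably many local minimum values. Being continuous, $g_\nu$ is therefore constant on the component of $\Lambda_\nu$ through $\mu'$. That component lies in $K_{\nu,r}$ and meets $\Gamma$, so it lies in $\Gamma$. It contains a point of $L(\nu)$. ∎

**Lemma 2.** *Every finite-to-one model has $(D,H)$-surrogates for some $D$ and $H$.*

*Proof.* We use a multivariate Newton expansion, as in Kergin interpolation [Ker80]. Every smooth function $g$ satisfies

$$g(\mu)=g(\omega)+\sum_{j=1}^q(\mu-\omega)_j\int_0^1\partial_jg(\omega+t(\mu-\omega))\,dt .$$

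Apply this to $a$ at a node $\omega_1$, then to the resulting integrals at a node $\omega_2$, and so on. After $\ell=Mm$ steps,

$$a(\mu)=I_\omega(\mu)+\sum_{j\in[q]^\ell}G_j(\mu,\omega)\prod_{l=1}^{\ell}(\mu-\omega_l)_{j_l}.$$

Here $I_\omega$ is a polynomial map of degree less than $\ell$ whose coefficients are continuous in $\omega=(\omega_1,\dots,\omega_\ell)$. The maps $G_j$ are smooth, including where nodes coincide.

Given $\delta'>0$, use the Weierstrass theorem to replace each $G_j$ by a polynomial map within $\delta'$ of it in $\ell_1$ on $K^{\ell+1}$. The result is a polynomial map in $\mu$, with degree and coefficients bounded uniformly over $\omega\in K^\ell$. Its error is at most $q^\ell\delta'\prod_l\|\mu-\omega_l\|$.

Take the nodes to be the points of $L(\nu)$, each listed at least $m$ times. By Lemma 1 the error is at most

$$q^\ell\delta'R^{\ell-m}\operatorname{dist}(\mu,L(\nu))^m\le q^\ell\delta'R^{\ell-m}C\,\|p(\mu)-p(\nu)\|.$$

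A sufficiently small $\delta'$ gives Definition 3. ∎

### 3.2 Learning the Label Probabilities

The next lemma analyzes one round. Write $\Phi=|p(\nu)-\eta|$ for the current prediction error, and $N=|\Pi_3\xi|$ for the projected noise.

**Lemma 3.** *Program (2) is feasible, and the error after the round satisfies*

$$\Phi'\le\tfrac12\Phi+128(N+20\tau)/\alpha^2 .$$

*Proof.* Let $A_i^\circ=A_{\nu_i}(\theta_*x_i)$. Its coordinates lie in $V$. Write $Z^\circ=Z_{A^\circ}$ and $\hat Z=Z_{\hat A}$. By (1),

$$\|A_i^\circ-a(\mu_i^*)\|_1\le\delta\|p(\nu_i)-\eta_i\|+9\tau\le\alpha/4,$$

so $A^\circ$ is feasible. The same bound applies to $|Z_i^\circ-\sigma(\mu_i^*)|$. Hence the residual $u^\circ=Z^\circ\eta-A^\circ$ has norm

$$b:=|u^\circ|\le2\delta\Phi+18\tau .$$

If $A$ is feasible and $h$ has coordinates in $V^2$, then $Z_Ah$ has coordinates in $V^3$. Therefore

$$\langle Z_A\xi,h\rangle=\langle\Pi_3\xi,Z_Ah\rangle\le2N|h|.$$

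So replacing $Y$ by $\eta$ changes the objective in (2) by at most $2N$. Comparing $\hat A$ with $A^\circ$, we find that $u=\hat Z\eta-\hat A$ satisfies $|\Pi_2u|\le b+4N+\tau$.

Now take the test sequence

$$h=Z^\circ u-\hat Zu^\circ=\hat ZA^\circ-Z^\circ\hat A .$$

The second expression shows that its coordinates lie in $V^2$. Using the first expression on both sides,

$$\tfrac\alpha2|u|^2-2b|u|\le\langle u,h\rangle=\langle\Pi_2u,h\rangle\le(b+4N+\tau)(2|u|+2b).$$

If $|u|\ge b$, this gives $|u|\le32(b+N+\tau)/\alpha$. That bound is trivial if $|u|<b$. Since $\hat Z\ge\alpha/2$,

$$|\hat\eta-\eta|\le64(b+N+\tau)/\alpha^2 .$$

Some net point has table value within $2\tau$ of $\eta_i$. Step 3 thus gives $\|p(\nu_i')-\eta_i\|\le2\|\hat\eta_i-\eta_i\|+3\tau$. Substituting the bound on $b$ and $\delta=\alpha^2/512$ finishes the proof. ∎

The anchors depend on the labels, so we must bound $N$ over all anchors that could occur.

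**Lemma 4.** *With probability at least $199/200$, every round has*

$$N^2\le C_0\,kv^3\log n\,\log(n|\mathcal N|)/n,$$

*where $C_0$ is an absolute constant.*

*Proof.* First fix the anchors. For a sequence $h$ with $|h|=1$, the independent centered variables $h_i^\top\xi_i$ have ranges of length at most $\sqrt2\|h_i\|$. Hoeffding's inequality gives $\Pr[\langle h,\xi\rangle>t]\le e^{-nt^2}$. A $1/2$-net of the unit sphere in the range of $\Pi_3$ then gives

$$\Pr[N>2t]\le5^{kv^3}e^{-nt^2}.$$

Given the current anchors, $\hat A$ lies in a space of dimension at most $kv$. Step 3 compares two net points $\nu,\nu'$ through the sign of

$$\big(\|\tilde p(\nu)\|^2-\|\tilde p(\nu')\|^2\big)\hat Z_i-2\big(\tilde p(\nu)-\tilde p(\nu')\big)^\top\hat A_i,$$

which is linear in $\hat A$. Any $J$ linear functions of $kv$ variables have at most $(2J+1)^{kv}$ sign patterns. So at most $T(2n|\mathcal N|^2+1)^{kvT}$ anchor sequences can occur in all rounds together. A union bound proves the lemma. ∎

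Initially $\Phi\le\sqrt2$. By Lemmas 3 and 4, with probability $0.99$ the final error satisfies

$$\Phi^2=O\!\left(\frac{kv^3\log n\,\log(n|\mathcal N|)}{\alpha^4\,n}\right),\tag{3}$$

with an absolute implied constant. The running time is polynomial in $n$, $v$, $|\mathcal N|$, $\log H$ and $1/\alpha$. Together with Lemma 2, this proves our first theorem.

**Theorem 1** (Main result for prediction)**.** *For every finite-to-one model with finitely many labels there are a constant $C$ and a $\mathrm{poly}(n,d)$-time algorithm with the following guarantee. For all $\theta_*$ and all covariates satisfying Assumption 2, with probability $0.99$ it outputs $\hat p_1,\dots,\hat p_n$ such that*

$$\frac1n\sum_{i=1}^n\|\hat p_i-p(\theta_*x_i)\|^2\le\frac{C\,d^{C}\log^2n}{n}.$$

### 3.3 Recovering the Parameters

To handle infinite label spaces we use Frisch's theorem [Fri67]: the ring of real-analytic germs along a compact cube is Noetherian.

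**Lemma 5.** *In every model, the label space has a finite partition such that replacing each label by its cell leaves all fibers unchanged. If the model is identifiable, the resulting link satisfies*

$$\|p(\mu)-p(\nu)\|\ge\lambda\|\mu-\nu\|^m\qquad(\mu,\nu\in K)\tag{4}$$

*for some $\lambda\in(0,1]$ and $m\ge1$.*

*Proof.* Consider the analytic functions $(\mu,\nu)\mapsto P_\mu(E)-P_\nu(E)$, where $E$ ranges over rational boxes. They all vanish exactly when $P_\mu=P_\nu$. By Frisch's theorem, finitely many of them generate the same ideal along a cube containing $K\times K$. Use the partition generated by the corresponding boxes.

Inequality (4) is a Łojasiewicz inequality. It follows from Fact 1(b) applied to

$$\Delta(r)=\max\{\|\mu-\nu\|:\mu,\nu\in K,\ \|p(\mu)-p(\nu)\|\le r\},$$

which tends to $0$ by injectivity and compactness. ∎

**Theorem 2** (Main result for parameter recovery)**.** *For every model, the following are equivalent.*

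1. *The model is identifiable.*
2. *When $d=1$ and all $x_i=1$, some estimator is consistent for every $\theta_*\in K$.*
3. *Some algorithm, given any covariates satisfying Assumptions 2 and 3 with $n\ge\mathrm{poly}(d,1/c,1/\varepsilon)$, runs in $\mathrm{poly}(n)$ time and with probability $0.99$ returns $\hat\theta$ with $\|\hat\theta-\theta_*\|_F\le\varepsilon$.*

*For finitely many labels and any real $m\ge1$ satisfying (4), the error is*

$$O\Big(c^{-1/2}\big(d^C\log^2n/n\big)^{1/(2m)}\Big).$$

*Conversely, if some estimator in the setting of statement 2 has error $O(n^{-1/(2m)})$ with probability $0.99$, uniformly on $K$, then (4) holds with that $m$.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. For $1\Rightarrow3$, coarsen the labels by Lemma 5 and run the algorithm. The sequence $(\hat\theta x_i)$ is the projection of $(\nu_i)$ onto a closed convex set containing $(\mu_i^*)$. By Jensen's inequality and (4),

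$$\sqrt c\,\|\hat\theta-\theta_*\|_F\le|\hat\theta x-\mu^*|\le|\nu-\mu^*|\le\Big(\frac1n\sum_i\|\nu_i-\mu_i^*\|^{2m}\Big)^{1/(2m)}\le(\Phi/\lambda)^{1/m}.\tag{5}$$

Now apply (3).

For the converse, $f>0$ implies that each $p_y$ is either identically zero or bounded below on $K$. Hence $\mathrm{KL}(P_\mu\|P_\nu)=O(\|p(\mu)-p(\nu)\|^2)$. The assumed estimator distinguishes $\mu$ from $\nu$ with $n=O(\|\mu-\nu\|^{-2m})$ samples. Pinsker's inequality forces $n\cdot\mathrm{KL}(P_\mu\|P_\nu)=\Omega(1)$, which gives (4). ∎

### 3.4 Gaussian Noise

Lemma 2 gives no explicit degree. For identifiable models with Gaussian noise, Taylor polynomials suffice.

**Theorem 3** (Main result for Gaussian noise)**.** *Suppose that the noise is $\mathcal N(0,I_q)$ and that (4) holds. Then the model has surrogates of degree*

$$D=O\big(m+R^2+\log(1/(\alpha\lambda))\big).$$

*Under Assumption 3, the algorithm recovers $\theta_*$ within $\varepsilon$ from $n=\tilde O\big(k^4(2qd)^{O(D)}(c\varepsilon^2)^{-m}\big)$ samples. For fixed $q$, its running time is polynomial in $n$, $k$ and $(2Rd)^D$. The implied constants do not depend on $\phi$, $\pi$ or $K$.*

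*Proof.* The $j$th derivative of $a_y$ along a unit vector $w$ equals

$$\mathbb E_{z\sim\mathcal N(\mu,I)}\big[\mathrm{He}_j(w^\top(z-\mu))\,\phi(z)\pi(y\mid z)\big],$$

where $\mathrm{He}_j$ is the Hermite polynomial. The absolute values of these derivatives sum over $y$ to at most $\sqrt{j!}$.

Let $D=\lceil\max\{m,\,8R^2,\,2\ln(1/(\delta\lambda))\}\rceil$, and let $A_\nu$ be the degree-$D$ Taylor polynomial of $a$ at $\nu$. Then

$$\|A_\nu(\mu)-a(\mu)\|_1\le\frac{\|\mu-\nu\|^{D+1}}{\sqrt{(D+1)!}}\le\Big(\frac{eR^2}{D}\Big)^{D/2}\|\mu-\nu\|^m\le\delta\lambda\|\mu-\nu\|^m .$$

By (4), these are surrogates. The same Hermite formula gives $|\partial^\gamma a_y|\le\sqrt{\gamma!}$, so we may take $H=(2qR)^{O(D)}$. In $\ell_1$, the map $a$ is $1$-Lipschitz and $p$ is $(2/\alpha)$-Lipschitz on $K$. Thus a net of size $(kn(2qR)^D)^{O(q)}$ suffices. Substitute into (3) and (5). ∎

The next corollary uses the multiclass form of the survival assumption in [IZD20]. That assumption already implies a bounded range.

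**Corollary 1.** *Consider probit regression with $q+1$ classes and a product filter. Suppose that Assumption 3 holds and that $a_y(\theta_*x_i)\ge\alpha_0$ for all $i$ and $y$. Then $(2qd)^{O(q\log(1/\alpha_0))}\,\tilde O(1/(c\varepsilon^2))$ samples suffice to recover $\theta_*$ within $\varepsilon$. For fixed $q$, the time is polynomial in this bound.*

*Proof.* We have $a_j\le\Pr[z_j>0]$ and $a_0\le\Pr[z_j<0]$. Gaussian tail bounds therefore place every $\mu_i^*$ in the cube $K=\{\|\mu\|_\infty^2\le2\ln(1/\alpha_0)\}$. By Cauchy–Schwarz,

$$a_y(\mu)\ge a_y(\mu_1^*)^2\,e^{-\|\mu-\mu_1^*\|^2}\ge\alpha_0^{8q+2}\qquad(\mu\in K).$$

Apply Proposition 1 and Theorem 3 with $m=1$. ∎

## 4 Hardness Results

We now show that the exponent must depend on the model, and that Theorem 1 cannot be strengthened to output parameters.

### 4.1 Designing a Three-Class Link

Consider three-class probit regression, so $q=2$. Use the rotated coordinates $t=(\mu_1+\mu_2)/\sqrt2$ and $s=(\mu_1-\mu_2)/\sqrt2$, and define $z_t,z_s$ likewise. For an integer $r\ge1$, put

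$$X=e^{t/\sqrt r},\qquad W=e^{8\sqrt r\,s}.$$

**Lemma 6.** *Let $G_0,G_1,G_2$ be nonzero Laurent polynomials in $X$, with nonnegative coefficients and exponents in $[-2r,2r]$. There is a filter for which*

$$a(\mu)=\psi(\mu)\cdot\big(G_0(X),\ WG_1(X),\ W^{-1}G_2(X)\big)$$

*with a positive scalar function $\psi$. If the coefficients sum to at most $e^{O(r)}$, then $\psi(\mu)\ge e^{-O(r)}$ for $\|\mu\|=O(\sqrt r)$.*

*Proof.* To the term $gX^j$ of $G_y$, assign the weight $g_\zeta=g$ and the point

$$\zeta=\big(j/\sqrt r-4\sqrt r,\ \ 8\sqrt r\,\iota_y\big),\qquad(\iota_0,\iota_1,\iota_2)=(0,1,-1).$$

The three classes occupy the regions $\{z_t<-|z_s|\}$, $\{z_s>\max(0,-z_t)\}$ and $\{-z_s>\max(0,-z_t)\}$. So the disc of radius $1/2$ around $\zeta$ lies in the region of class $y$. Set

$$\phi(z)=\kappa\,e^{\|z\|^2/2}\sum_\zeta g_\zeta\,\mathbf 1\{\|z-\zeta\|\le1/2\},$$

with $\kappa$ small enough that $\phi\le1$. Under the coefficient bound, $\kappa=e^{-O(r)}$ suffices. Integration gives the stated formula, with

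$$\psi(\mu)=\frac{\kappa}{2\pi}\,e^{-\|\mu\|^2/2-4\sqrt r\,t}\int_{\|u\|\le1/2}e^{u^\top\mu}\,du .\qquad∎$$

Two examples, with $r=2$ and $K=[-1,1]^2$, show that truncation alone produces the degenerate cases of Section 3.

- Take $G_0=X+X^{-1}$ and $G_1=G_2=1$. The fibers are $\{(\pm t,s)\}$, so the model is finite-to-one but not identifiable.
- Take $G_0=(X-1)^3+2(X+1)^3$ and $G_1=G_2=(X+1)^3$. Then $p_1/p_2=W^2$ and $p_0/\sqrt{p_1p_2}=2+\tanh^3(t/\sqrt8)$. The model is identifiable, and the least exponent in (4) is $3$. By Theorem 2, its optimal rate is $n^{-1/6}$ up to logarithms.

### 4.2 The Exponent of the Dimension

In *$r$-sparse noisy parity*, one must find a set $S\subseteq[d]$ of size $r$ from samples $(u,\ell)$. Here $u$ is uniform on $\{\pm1\}^d$, and $\ell$ is $\prod_{l\in S}u_l$ with its sign flipped with probability $1/4$. The problem is conjectured to require time $d^{\Omega(r)}$ for $r=O(\log d)$. For $r\le\sqrt d$, every statistical query algorithm needs $d^{\Omega(r)}$ queries or tolerance $d^{-\Omega(r)}$ [Blu+94].

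**Theorem 4.** *For every $r\ge1$ there is an identifiable three-class probit model with the following properties.*

- *The set $K$ is a rectangle with $R=O(\sqrt r)$, and $a_y\ge e^{-O(r)}$ on $K$ for each label $y$.*
- *Inequality (4) holds with $m=1$ and $\lambda=e^{-O(r)}$.*
- *For all $d\ge r$, the $r$-sparse noisy parity problem reduces, sample by sample, to recovering $\theta_*$ within $1/(4\sqrt r)$. The covariates are i.i.d. in $\{0,1\}^d$, with $\mathbb E[xx^\top]\succeq\frac29I$.*

Theorem 3 solves these instances in time $d^{O(r)}$. Its exponent is therefore tight up to a constant for statistical query algorithms, and for all algorithms under the conjecture. Taking $r=\lceil\log d\rceil$ rules out time $\mathrm{poly}(d,1/\alpha,1/\lambda,1/\varepsilon)$ in the same sense. A gap between two and three classes is also known for random classification noise [Dia+25].

*Proof.* **The link.** Let $K=[0,\sqrt r\ln2]\times[-\sqrt r,\sqrt r]$, so that $X\in[1,2]$. For $0\le j\le r$, put

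$$X_j=2^{j/r},\qquad\rho=400^{-r},\qquad b_j=\rho(-1/2)^j,\qquad U(X)=(1+X)^r.$$

Given numbers $|w_j|\le1$, let $E$ be the polynomial of degree at most $r$ with $E(X_j)=w_jU(X_j)$. Since $|X_j-X_l|\ge|j-l|/(2r)$, Lagrange's formula bounds the sum of the absolute coefficients of $E$ by

$$3^r\cdot3^r\sum_{j=0}^r\frac{(2r)^r}{j!\,(r-j)!}\le(36e)^r\le100^r.$$

Note that $b_j^2=\rho^2X_j^{-2r}$. We can therefore choose two such polynomials $E_1,E_2$ so that

$$P=U+2\rho E_1,\qquad Q=U\cdot\big(1+\tfrac12\rho^2X^{-2r}\big)+\rho^4E_2$$

satisfy

$$\frac PU(X_j)=\sqrt{\frac{1+b_j}{1-b_j}},\qquad\frac QU(X_j)=\frac1{\sqrt{1-b_j^2}}.$$

Each coefficient of $U$ is at least $1$, and $2\rho\,100^r\le1/2$. So $P$ and $Q$ have nonnegative coefficients, and both are at least $U/2$ on $[1,2]$.

Apply Lemma 6 with $(G_0,G_1,G_2)=(PQ,P^2,U^2)$. Then $a_y\ge e^{-O(r)}$ on $K$, and

$$p\big(j\ln2/\sqrt r,\ 0\big)=\tfrac13\,(1,\ 1+b_j,\ 1-b_j)\qquad(0\le j\le r).\tag{6}$$

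**Identifiability.** We have

$$\frac{p_0}{\sqrt{p_1p_2}}=\frac QU,\qquad\sqrt{\frac{p_1}{p_2}}=W\cdot\frac PU .$$

On $[1,2]$, the coefficient bound gives $|(E_2/U)'|\le2r\,100^r$. Therefore

$$(Q/U)'\le-r\rho^2\,2^{-2r-1}+2r\,100^r\rho^4\le-\rho^2\,4^{-r-1}.$$

All label probabilities are at least $e^{-O(r)}$. The first identity thus gives $|t-t'|\le e^{O(r)}\|p(\mu)-p(\mu')\|$. Taking logarithms in the second identity then gives the same bound for $|s-s'|$. This proves (4).

**The reduction.** Given a parity sample $(u,\ell)$, form $x$ one coordinate at a time, independently. If $u_l=1$, set $x_l=0$ with probability $2/3$. In all other cases set $x_l=1$. The coordinates of $x$ are independent Bernoulli$(2/3)$ variables, and

$$\mathbb E[u_l\mid x_l=0]=1,\qquad\mathbb E[u_l\mid x_l=1]=-\tfrac12 .$$

Thus $\mathbb E[\ell\mid x]=\frac12(-\frac12)^j$, where $j=\sum_{l\in S}x_l$.

Draw $y$ with probabilities $\frac13(1,\,1+2\rho\ell,\,1-2\rho\ell)$. By (6), the pair $(x,y)$ follows the model exactly, with

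$$\theta_*x=\Big(\frac{\ln2}{\sqrt r}\sum_{l\in S}x_l,\ 0\Big).$$

Since $1/4<(\ln 2)/2$, an estimate within $1/(4\sqrt r)$ reveals $S$ by thresholding. ∎

### 4.3 Fitting a Non-Identifiable Model

Even without identifiability, one can ask for some parameter that explains the data. The *fitting problem* is to find, from samples of the model, a matrix $\theta$ with $\theta x_i\in K$ for all $i$ and $|p(\theta x)-\eta|\le\varepsilon$.

**Theorem 5** (Dichotomy for fitting)**.** *Fix a finite-to-one model with finitely many labels. If it is identifiable, fitting takes $\mathrm{poly}(d,1/\varepsilon)$ samples and time. Otherwise, fitting is NP-hard under randomized reductions, even with bounded covariates, $c,\varepsilon\ge1/\mathrm{poly}(d)$, and any polynomial number of samples.*

The reduction uses finitely many real constants that depend only on the model. It is in the spirit of hardness results for non-convex constraints [BJO12].

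*Proof.* The identifiable case follows from (3), from the bound on $|\hat\theta x-\mu^*|$ in (5), and from Lipschitz continuity of $p$.

Otherwise, take a fiber $F=\{f_1,\dots,f_L\}$ with $L\ge2$. Number it so that $f_1$ is a vertex of $\operatorname{conv}F$, and $f_2$ is the next point of $F$ along an edge from $f_1$.

We reduce from positive 1-in-3-SAT [Sch78]. The columns of $\theta$ are $u_1,\dots,u_L$, together with one column $w_j$ for each Boolean variable. We describe a covariate $x$ by the combination $\theta x$ of these columns. There are three types.

1. Each column by itself, with labels drawn from $p(f_1)$.
2. For $l\ne l'$, the combination $(1-\beta)u_l+\beta u_{l'}$, with labels drawn from $p((1-\beta)f_l+\beta f_{l'})$. The constant $\beta\in(0,1)$ is so small that none of these points lies in $F$.
3. Combinations $u_1+\kappa\Lambda(\theta)$, with labels drawn from $p(f_1)$. Each clause $\{i,j,l\}$ contributes $\Lambda=w_i+w_j+w_l-2u_1-u_2$. We also include $\Lambda=\sum_l\gamma_lu_l$ for $\gamma$ in a basis of the affine relations $\{\gamma:\sum_l\gamma_l=0,\ \sum_l\gamma_lf_l=0\}$.

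The constant $\kappa>0$ is chosen so that, whenever all columns lie in $F$, each $\kappa\|\Lambda\|$ is at most a third of the least distance between points of $F$. There are $J=O(d^3)$ covariates, each of bounded $\ell_1$ norm. Repeat them equally often. Type 1 gives $c\ge1/J$.

Suppose that the formula is satisfiable. Set $u_l=f_l$, and set $w_j=f_2$ for true variables and $w_j=f_1$ for false ones. This parameter generates exactly the prescribed label distributions.

Let $\theta$ be a fit with $\varepsilon=\varepsilon_0/\sqrt J$, where $\varepsilon_0$ is a small constant. Its error on each covariate is at most $\varepsilon_0$. By compactness, the values $\theta x$ of types 1 and 3 lie within some distance $\omega$ of $F$, where $\omega\to0$ as $\varepsilon_0\to0$. Round each column to $F$. This moves each $\theta x$ by $O(\omega)$.

For small $\varepsilon_0$, type 2 forces the rounded $u_l$ to be distinct, because its label distributions differ from $p(f_1)$. Type 3 forces every $\Lambda$ to vanish after rounding, because its possible values form a fixed finite set.

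It follows that $f_l\mapsto u_l$ is a permutation of $F$ that preserves all affine relations. It extends to an affine automorphism of $\operatorname{conv}F$. Hence $u_1$ is a vertex, and $u_2$ is the next point of $F$ along an edge.

For each clause, the average of $w_i,w_j,w_l$ is $(2u_1+u_2)/3$, which lies on this edge. So all three points lie on the edge. In the affine coordinate with $u_1=0$ and $u_2=1$, they belong to $\{0\}\cup[1,\infty)$ and sum to $1$. Exactly one of them therefore equals $u_2$. Declaring variable $j$ true when $w_j=u_2$ satisfies the formula, and this assignment can be checked directly. ∎

## 5 Conclusion

For linear responses of fixed dimension and bounded range, identifiability is the only obstacle to polynomial-time recovery in the framework of [IZD20] with analytic noise. Finite ambiguity leaves prediction tractable and makes fitting NP-hard.

The exponent of $d$ is explicit only for Gaussian noise, and Theorem 4 indicates that it cannot be uniformly small. For binary interval truncation, the bounds of [IZD20] depend better on $\alpha$ than ours. We leave open whether product filters allow polynomial dependence on $1/\alpha$ and on the number of classes, and which links with infinite fibers allow efficient prediction.

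## A Proof of Proposition 1

**Regression.** If $P_\mu=P_\nu$, then $f(z-\mu)=Cf(z-\nu)$ on a set of positive measure, for some constant $C$. Analyticity extends the identity to $\mathbb R^q$, and integration gives $C=1$. A probability density has no nonzero period, so $\mu=\nu$.

**Classification.** Under a product filter, the surviving scores are independent. Let $F_j^\mu$ be the distribution function of the $j$th score. The Gaussian and Gumbel densities are strictly log-concave, so their translates have strictly monotone likelihood ratios. Filtering preserves this property. Thus $\nu_j>\mu_j$ implies $F_j^\nu\le F_j^\mu$, with strict inequality wherever $0<F_j^\mu<1$. In particular, the inequality is strict near $0$.

Let $\Delta=\|\mu-\nu\|_\infty>0$. After exchanging $\mu$ and $\nu$ if necessary, some index $l$ has $\nu_l-\mu_l=\Delta$. Let $J=\{j\ge1:\nu_j>\mu_j\}$, and let $B$ be the largest score outside $J$, including $z_0$. The variable $B$ is stochastically smaller under $\nu$ than under $\mu$. Hence

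$$P_\mu(y\notin J)-P_\nu(y\notin J)\ge\mathbb E_\mu\Big[\prod_{j\in J}F_j^\mu(B)-\prod_{j\in J}F_j^\nu(B)\Big].\tag{7}$$

The integrand is nonnegative, and it is positive when $B$ is near $0$. That event has positive probability in both models, so $P_\mu\ne P_\nu$.

**The probit bound.** Write $F=F_l^\mu(0)$ and $F'=F_l^\nu(0)$, with odds $o=(1-F)/F$ and $o'=(1-F')/F'$. The event $B=0$ contributes at least

$$p_0(\mu)\,(1-F'/F)=p_0(\mu)\,F'\,(o'-o)$$

to (7).

Conditioned on being positive, the filtered score $z_l$ has density at most $1/a_l(\mu)\le1/\alpha$. Its conditional mean is therefore at least $\alpha/2$, and

$$\frac{o'}{o}=\frac{\mathbb E_\mu[e^{\Delta z_l}\mid z_l>0]}{\mathbb E_\mu[e^{\Delta z_l}\mid z_l<0]}\ge1+\frac{\alpha\Delta}2 .$$

Also $p_0(\mu)\ge\alpha$, $F'\ge p_0(\nu)\ge\alpha$ and $o\ge p_l(\mu)\ge\alpha$. So (7) is at least $\alpha^4\Delta/2$. Its left side is at most $\sqrt q\,\|p(\mu)-p(\nu)\|$, and $\Delta\ge\|\mu-\nu\|/\sqrt q$. The bound follows. ∎
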